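# From Reward-Free Exploration to Optimal Regret in Low-Rank MDPs with Unknown Loss Features and an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model-free learning in low-rank MDPs with bandit feedback, where an adaptive adversary chooses losses that are linear in an *unknown* feature map. Liu, Mhammedi, Wei and Zimmert (2024) obtained oracle-efficient $T^{4/5}$ regret when the adversary is oblivious or the loss features are known. We remove both restrictions through a black-box reduction to reward-free exploration and least squares. Any routine that covers all but an $\epsilon$ mass of the states in $T_{\rm cov}$ episodes yields expected regret of order $\sqrt T+\epsilon T+T_{\rm cov}$, up to polynomial factors. The existing routine VoX gives $T^{2/3}$. We then build an oracle-efficient routine with $T_{\rm cov}$ of order $1/\epsilon$, which gives $\mathrm{poly}(d,A,H,\log(|\Phi|T))\sqrt T$. Here $d$ is the rank, $A$ the number of actions, $H$ the horizon, $\Phi$ the feature class and $T$ the number of episodes.

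## 1 Introduction

In a low-rank MDP the transition factors as $\phi^\star(x,a)^\top\mu^\star(x')$, and neither factor is given to the learner. Liu et al. (2024) were the first to combine this feature-learning problem with adversarial losses and bandit feedback. They left open whether learning the representation on the fly can attain $\sqrt T$ regret.

Later work reached $\sqrt T$ with an inefficient, model-based method (Liu, Wei and Zimmert, 2025a). Its model-free successor is also inefficient, has a slower rate and needs known loss features (Liu, Wei and Zimmert, 2025b).

Unknown loss features cause a particular conflict. They need not affect the dynamics, so they must be learned from the losses. Regression on changing losses is well specified when the sampling distribution stays fixed. But a fixed sampling distribution is expensive, and standard $\sqrt T$ algorithms change it in every round.

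We show that it can stay fixed for long stretches. If it has to be replaced $\mathrm{poly}(d,A,H,\log(|\Phi|T))$ times, the learner has earned enough negative regret to pay for all the replacements. Our results are as follows.

- **A black-box reduction (Theorem 3.1).** Learning against an adaptive adversary reduces to reward-free exploration on restricted action sets and weighted least squares.
- **$T^{2/3}$ regret with existing oracles (Corollary 3.2).** This matches the rate of the inefficient algorithms of Liu et al. (2024).
- **$\sqrt T$ regret (Theorem 4.2).** A new exploration routine, using two further optimization oracles, gives the optimal dependence on $T$.

| Work | Type | Regret | Efficiency | Loss feature | Adversary |
|---|---|---|---|---|---|
| Liu et al. (2024) | Model-free | $T^{2/3}$ | Inefficient | Unknown | Oblivious |
| Liu et al. (2024) | Model-free | $T^{4/5}$ | Oracle-efficient | Unknown | Oblivious |
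| Liu et al. (2024) | Model-free | $T^{4/5}$ | Oracle-efficient | Known | Adaptive |
| Liu, Wei, Zimmert (2025a) | Model-based | $\sqrt T$ | Inefficient | Unknown | Adaptive† |
| Liu, Wei, Zimmert (2025b) | Model-free | $T^{3/4}$ | Inefficient | Known | Adaptive† |
| **Theorem 4.2** | Model-free | $\sqrt T$ | Oracle-efficient | Unknown | Adaptive |

*Table 1: Adversarial low-rank MDPs with bandit feedback. †The comparator is fixed in advance.*

Appendix A discusses related work and the ideas we borrow.

## 2 Preliminaries

The MDP has a countable state space $\mathcal X$, an action set $\mathcal A$ of size $A$, horizon $H$ and a fixed initial state $x_1$. We write $z=(x,a)$ and $P_hu(z)=\mathbb E[u(x_{h+1})\mid z_h=z]$. A policy is a Markov policy or a mixture of such policies.

**Assumption 2.1 (Low-rank MDP).** For $h<H$, $P_h(x'\mid z)=\phi^\star_h(z)^\top\mu^\star_{h+1}(x')$, and $\|\sum_xu(x)\mu^\star_{h+1}(x)\|\le\sqrt d$ for all $u:\mathcal X\to[0,1]$. The learner has a finite class $\Phi\ni\phi^\star$ whose members satisfy $\|\phi_h(z)\|\le1$.

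**Assumption 2.2 (Loss representation).** Before episode $t$, the adversary sees the whole history and chooses losses $\ell^t_h(z,x')\in[0,1]$ such that
$$\mathbb E[\ell_h^t(z_h,x_{h+1})\mid z_h=z]=\phi_h^\star(z)^\top g_h^t,\qquad\|g^t_h\|\le\sqrt d .$$

This includes the linear losses of Liu et al. (2024). For $h<H$ it also includes completely unstructured losses on the state reached. The learner observes its trajectory and the $H$ losses along it.

Let $V^t(\pi)$ be the expected total loss of $\pi$ in episode $t$, and let $\hat\pi^t$ be the executed policy. The comparator is chosen in hindsight:
$$\mathrm{Reg}_T=\sum_{t=1}^TV^t(\hat\pi^t)-\inf_\pi\sum_{t=1}^TV^t(\pi).$$

In the algorithms and proofs we divide all losses by $H$. Every $Q$-function then takes values in $[0,1]$ and belongs to
$$\mathcal F_h=\{\phi_h^\top\theta:\phi\in\Phi,\ \|\theta\|\le2\sqrt d\}.$$
The oracle $\mathsf{LS}$ returns a minimizer of $\sum_ic_i(f(z_i)-y_i)^2$ over $f\in\mathcal F_h$, for given weights $c_i\ge0$.

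**Definition 2.3 (Cover).** For $\Gamma\ge1$, policies $\Psi_1,\dots,\Psi_H$ form a $(\Gamma,\epsilon)$-cover if
$$\mathbb E^\pi[u(x_h)]\le\Gamma\big(\mathbb E^{\Psi_h}[u(x_h)]+\epsilon\big)$$
for all $h$, all $\pi$ and all $u:\mathcal X\to[0,1]$.

**Other notation.** Assume $T\ge4$ and set
$$K=\lceil c_0\,dAH\log(2dAHT|\Phi|)\rceil,\qquad\delta=(KT)^{-6},\qquad J=\lceil\log_2\sqrt T\rceil .$$
The letter $c$ denotes absolute constants. We take the absolute constant $c_0$ so large that $K\ge c\,dAH\log(KT|\Phi|)$ for every $c$ that arises. We make no attempt to optimize powers of $K$.

## 3 Reduction to Reward-Free Exploration

Let $\mathsf{Cover}$ be a routine that, under Assumption 2.1, returns a $(\Gamma,\epsilon)$-cover with probability $1-\delta$ within $T_{\rm cov}$ episodes.

### 3.1 Piecewise Stationary Exploration

**Gaps and levels.** Algorithm 1 maintains functions $\Delta_h(z)\in[0,T]$ that estimate how suboptimal each action has been so far. Every state has an action $a_0(x)$ with zero gap. Define
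$$\lambda_h(z)=\min\{j\ge0:\Delta_h(z)\le2^j\sqrt T\},\qquad\Delta(\pi)=\sum_h\mathbb E^\pi[\Delta_h(z_h)].$$
We call $\lambda_h(z)$ the *level* of $z$.

Let $\mathcal M_j$ be the MDP in which every action of level above $j$ is replaced by $a_0(x)$. The learner can simulate $\mathcal M_j$. It satisfies Assumption 2.1 once the same replacement is applied inside $\Phi$.

> **Algorithm 1.** Set $\nu=K^{-3}$, $R=\Gamma K^{18}(\sqrt T+\epsilon T)$ and $\Theta=KT_{\rm cov}+6R$. Repeat *blocks* until $T$ episodes have been played. A block sets $\Delta\equiv0$ and runs $K$ *phases* of the following form.
>
> 1. For $j=0,\dots,J$, run $\mathsf{Cover}$ on $\mathcal M_j$ to get $\Psi_{j,1},\dots,\Psi_{j,H}$.
> 2. Start a copy of Algorithm 2 for each layer and set $D=0$. In rounds $t=1,2,\dots$, until $D\ge\Theta$:
>    - Let $\pi^t$ be the Markov policy proposed by these copies.
>    - With probability $\nu2^{-j}$ for each pair $(j,h)$, play a *probe*. Follow $\Psi_{j,h}$ in $\mathcal M_j$ up to $x_h$, take a uniform action among those of level at most $j$, and then follow $\pi^t$. Give $z_h$ and the total loss from step $h$ onward to copy $h$.
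>    - With the remaining probability $1-p$, follow $\pi^t$.
>    - Let $L_t$ be the total loss of the episode. Add $L_t$ to $D$ after a probe, and subtract $\frac p{1-p}L_t$ otherwise.
> 3. Let $\tau$ be the number of rounds in step 2, and let $\hat V_{H+1}=0$. For $h=H,\dots,1$, run $\mathsf{LS}$ on this phase's layer-$h$ probes, with unit weights and labels $\ell_h^t+\hat V_{h+1}(x_{h+1})$. Clip the result to $[0,(H-h+1)/H]$ and call it $\tilde f_h$. Set
> $$\hat V_h(x)=\min_a\big\{\tilde f_h(x,a)+\Delta_h(x,a)/\tau\big\},\qquad\Delta_h\leftarrow\Delta_h+\tau(\tilde f_h-\hat V_h).$$

The new gaps are nonnegative, vanish at some action of every state, and exceed the old ones by at most $\tau$. Also $\hat V_h\in[0,(H-h+1)/H]$ and $p\le1/2$. The statistic $D$ measures how much the probes cost compared with $\pi^t$.

### 3.2 Learning the Loss Features on the Fly

Fix a phase and a layer, and drop the index $h$. Let $(z_t,Y_t)$ be the pair received in round $t$. If there is none, put $z_t=\bot$, where all functions vanish, and $Y_t=0$. The $z_t$ are i.i.d. Define
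$$\langle f,g\rangle_n=\frac1n\sum_{t\le n}f(z_t)g(z_t),\qquad\varepsilon_n=\frac{K^2}{\sqrt n},\qquad\gamma(z)=\frac{2^{\lambda(z)}}{K^5\sqrt T}.$$

> **Algorithm 2.** Propose $a_0(x)$ in round 1. For $n=1,2,4,\dots$, begin rounds $n+1,\dots,2n$ with an empty list $\psi$ of members of $\mathcal F$, viewed as a vector-valued function. A *segment* is a maximal run of rounds with the same $n$ and $\psi$. In a segment that begins at round $t_0$:
>
> 1. Let $\pi^{t_0}(\cdot\mid x)$ be the point mass at $a_0(x)$, and set
> $$\hat\Sigma=\langle\psi,\psi^\top\rangle_n+2\varepsilon_n^2I,\qquad\sigma(z)=\|\psi(z)\|_{\hat\Sigma^{-1}},\qquad w(z)=T\gamma(z)+K\sqrt T\sigma(z).$$
> 2. After round $t$, let $\hat Q_t(z)=\psi(z)^\top\hat\Sigma^{-1}\psi(z_t)Y_t$ and
> $$\pi^{t+1}(\cdot\mid x)=\arg\min_{q}\ \big\langle q,(\hat Q_t+\gamma)(x,\cdot)\big\rangle+\frac12\sum_aw(x,a)\big(q_a-\pi^t(a\mid x)\big)^2,$$
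> where $q$ ranges over distributions on $\mathcal A$.
> 3. Suppose $z_t=(x,a)\ne\bot$ and the list has fewer than $K$ entries. Consider every $s\in[t_0,t-1]$ and the two weight sequences $c_i=\pi^i(a\mid x)$ and $c_i=1$. Whenever $N=\sum_{i=t_0}^sc_i>0$, compute
> $$\hat f=\sqrt{N/n}\cdot\mathsf{LS}\big((c_i,z_i,Y_i)_{i=t_0}^s\big).$$
> If some $\hat f$ has $\min_{\|\alpha\|\le1}\|\hat f-\alpha^\top\psi\|_n>5\sqrt K\varepsilon_n$, append one such $\hat f$ to $\psi$.

**The test in step 3.** It is not enough for $\psi$ to represent the average $Q$-function. A component with zero time average can still oscillate together with the learner's policy. Step 3 therefore uses the past action probabilities at the newly sampled state as regression weights. The penalty $\gamma$ discourages actions that are rarely probed.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 guarantees*
$$\mathbb E[\mathrm{Reg}_T]\le K^3T_{\rm cov}+\Gamma K^{20}(\sqrt T+\epsilon T).$$
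*Apart from running $\mathsf{Cover}$ and its policies, it uses $\mathrm{poly}(K,T)$ arithmetic operations and calls to $\mathsf{LS}$. It evaluates features only at visited states.*

The proof is in Appendix B.

VoX (Mhammedi et al., 2023; see Lemma G.1 of Liu et al., 2024) uses $\mathrm{poly}(K)/\epsilon^2$ episodes for $\epsilon\ge1/T$. With probability $1-\delta$ it returns at most $d$ policies per layer with the following property. If the largest occupancy of $x$ over all policies is at least $\epsilon\|\mu_h^\star(x)\|$, one of the returned policies attains a $1/(8Ad)$ fraction of it. Since $\sum_x\|\mu_h^\star(x)\|\le2d^{3/2}$, their uniform mixture is an $(8Ad^2,\epsilon)$-cover. Taking $\epsilon=T^{-1/3}$ gives the following.

**Corollary 3.2.** *With VoX, Algorithm 1 has expected regret $\mathrm{poly}(K)\,T^{2/3}$.*

## 4 Model-Free, Oracle-Efficient Algorithm with Optimal Rate

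To reach $\sqrt T$ we need a cover from about $1/\epsilon$ episodes. We build it with two more oracles.

- $\mathsf{MLE}$ maximizes the likelihood of binary labels over the members of $\mathcal F_h$ clipped to $[0,1]$.
- $\mathsf{Disc}$ maximizes the empirical objective (1) below.

Like the discriminator step of VoX, $\mathsf{Disc}$ is a nonconvex search over two consecutive layers. Its objective is different, and we do not claim that either oracle implements the other.

> **Algorithm 3** (sample size $n\le T$). Let $\pi_1$ be the uniform policy. In stage $i=1,\dots,K$:
>
> 1. For each $h<H$, draw two fresh samples $\mathcal D_h,\mathcal D_h'$ of $n$ transitions $(z_h,x_{h+1})$. Each transition follows a uniformly chosen policy from $\pi_1,\dots,\pi_i$ and takes a uniform action at step $h$.
> 2. Set $\bar Q_{H-1}=0$ and write $\bar V_h=\max_a\bar Q_h(\cdot,a)$. For $h=H-2,\dots,1$:
>    - For $f\in\mathcal F_{h+1}$ let
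> $$e_f(x)=\max_a\big(\min\{1,f(x,a)\}-\bar Q_{h+1}(x,a)\big)_+,\qquad g_f=\min\Big\{1,\frac{K^4}{\sum_{\mathcal D_{h+1}}e_f(x_{h+1})}\Big\}\,e_f .$$
>    - Start with an empty list $\mathcal G_{h+1}$. Maximize over $(f',f)\in\mathcal F_h\times\mathcal F_{h+1}$ the quantity
> $$\sum_{(z,x')\in\mathcal D_h}\mathbb I\{f'(z)>0\}\Big(g_f(x')-3\sum_{g\in\mathcal G_{h+1}}g(x')\Big).\tag1$$
> If the maximum exceeds $5K^2$, append $g_f$ and repeat, for at most $K$ additions.
>    - Let $U=\bar V_{h+1}+7\sum_{g\in\mathcal G_{h+1}}g$. Run $\mathsf{MLE}$ on $\mathcal D_h'$ with Bernoulli labels of mean $U(x')/(8K)$, and let $\hat f_h$ be $8K$ times the result. Set $\bar Q_h=\min\{1,(1+1/H)\hat f_h\}$.
> 3. Let $\pi_{i+1}$ maximize $\bar Q_h$ at every layer $h<H$.
>
> Return $\Psi_{h+1}$: a uniformly chosen policy from $\pi_1,\dots,\pi_K$, with a uniform action at step $h$. The policy $\Psi_1$ is arbitrary.

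**Theorem 4.1.** *Algorithm 3 uses at most $K^2n$ episodes and returns a $(K^8,1/n)$-cover with probability $1-\delta$.*

The proof is in Appendix C. Using $n=\lceil\sqrt T\rceil$ in Theorem 3.1 gives our main result.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, Algorithms 1–3 guarantee*
$$\mathbb E[\mathrm{Reg}_T]\le K^{29}\sqrt T=\mathrm{poly}(d,A,H,\log(|\Phi|T))\cdot\sqrt T$$
*against every adaptive adversary. They use $\mathrm{poly}(K,T)$ arithmetic operations and calls to $\mathsf{LS}$, $\mathsf{MLE}$ and $\mathsf{Disc}$.*

The exponent of $T$ is optimal, because multi-armed bandits are a special case (Auer et al., 2002).

## 5 Conclusion

Unknown loss features and an adaptive adversary do not prevent oracle-efficient $\sqrt T$ regret in model-free low-rank MDPs. Our bound holds in expectation and its polynomial factor is large. It remains open whether the oracles of VoX alone give $\sqrt T$, and whether observing only the total loss of each episode suffices.

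## A Related Work

**Low-rank MDPs.** Zhao et al. (2024) introduced the adversarial problem with full information. From Liu et al. (2024) we take the use of probes that roll in with a cover and roll out with a per-state online learner. Algorithm 3 builds on the greedy discriminator selection of Modi et al. (2024) and Mhammedi et al. (2023). Its use of log loss for multiplicative accuracy follows Foster and Krishnamurthy (2021).

**Adversarial losses.** With known features, efficient $\sqrt T$ algorithms were found by Liu, Wei and Zhou (2026), Kulkarni et al. (2026) and Levy et al. (2026). Banihashem and Hajiaghayi (2026) obtained oracle-efficient $\sqrt T$ regret for contextual bandits with oblivious losses. None of these works learns an unknown representation of an MDP.

Our levels are a form of inverse gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022). Paying for errors with negative regret appears in Auer and Chiang (2016) and Lee et al. (2020). The Cauchy–Schwarz step in Lemma B.2 is a decoupling argument in the style of Russo and Van Roy (2016).

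## B Proof of Theorem 3.1

Sections B.1–B.5 concern one phase. For a layer $h$, let $\rho=\rho_h$ be the law of $z_t$ restricted to $\mathcal X\times\mathcal A$. Write $\rho(F)=\sum_z\rho(z)F(z)$, with $0\cdot\infty=0$, and $\|f\|_\rho^2=\rho(f^2)$.

Let $Q_t=\phi^{\star\top}\theta_t$ be the $Q$-function of $\pi^t$ under the losses of round $t$. It is predictable, and $\mathbb E_t[Y_t\mid z_t]=Q_t(z_t)$. Here $\mathbb E_t$ conditions on the history and on the adversary's current choice.

### B.1 Bounding the Regression Error

**Lemma B.1.** *Each of the following holds with probability $1-\delta$.*

*(a) For all $n\le2T$, and all linear combinations $f,g$ of at most $K+1$ members of $\mathcal F$ with coefficient vectors of norm at most 2,*
$$|\langle f,g\rangle_n-\rho(fg)|\le\varepsilon_n(\|f\|_\rho+\varepsilon_n).$$

*(b) Let $c_t\in[0,1]$ be predictable. On every interval with total weight $N>0$, the weighted least-squares fit satisfies $N\|\mathsf{LS}-\bar Q\|_\rho^2\le K^2$, where $\bar Q=\frac1N\sum_tc_tQ_t$.*

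*Part (b) also holds for the labels in step 3 of Algorithm 1 and their conditional means, uniformly over $\tau$ and $\tilde f_{h+1}$.*

*Proof.* Extend the i.i.d. sequence $(z_t)$ beyond the end of the phase. The functions in (a) are bounded by $K$. They have a sup-norm net of radius $(KT)^{-3}$ and log-size at most $K^2/c$. Bernstein's inequality and a union bound give (a).

For (b), fix $f,f'\in\mathcal F$ and let $\xi_t=c_t[(f(z_t)-Y_t)^2-(f'(z_t)-Y_t)^2]$. Then $|\xi_t|\le cd$ and $\mathbb E_t\xi_t^2\le cd\,c_t\|f-f'\|_\rho^2$. Because $\rho$ does not depend on $t$,
$$\sum_t\mathbb E_t\xi_t=N\big(\|f-\bar Q\|_\rho^2-\|f'-\bar Q\|_\rho^2\big).$$
Apply Freedman's inequality, with a union bound over intervals and over a net of pairs. It gives, for all $f,f'$,
$$\sum_t\mathbb E_t\xi_t\le\sum_t\xi_t+\tfrac12N\|f-f'\|_\rho^2+\tfrac12K^2 .$$
Take $f=\mathsf{LS}$ and $f'=\bar Q\in\mathcal F$, for which $\sum_t\xi_t\le0$.

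For the last claim, $\hat V_{h+1}$ is 1-Lipschitz in $\tilde f_{h+1}$ in the sup norm. We therefore add $\tau$ and a net of $\mathcal F_{h+1}$ to the union bound. ∎

The weights in step 3 of Algorithm 2 depend on $z_t$. They are predictable for each fixed value of $z_t$, and $z_t$ is independent of the earlier rounds on which the regression is run. So (b) applies with failure probability $\delta$ per round.

Let $\bar D$ be the sum of the conditional means of the increments of $D$. Call the phase *good* if all of the following hold:

- all covers are valid;
- (a) holds at every layer;
- (b) holds for every regression that is run;
- $|D-\bar D|\le K\sqrt T$ throughout.

By Azuma's inequality and a union bound, the phase fails to be good with probability at most $K^2T\delta$.

### B.2 Bounding the Bias Term

Each layer has at most $K^2$ segments. We count round 1 as a segment with $\sigma=\mathcal E=W=0$ in the notation below.

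**Lemma B.2.** *Each segment has a function $\mathcal E\ge0$ and sets $\emptyset=B_{t_0}\subseteq B_{t_0+1}\subseteq\cdots$ with the following properties in a good phase.*

*(i) $\rho(\sigma^2)\le2K$, and $\sum_t\hat Q_t(z)^2\le TK^2\sigma(z)^2$ for all $z$.*

*(ii) If $z=(x,a)\notin B_{s+1}$, then for both $c_t=\pi^t(a\mid x)$ and $c_t=1$,*
$$\Big|\sum_{t=t_0}^sc_t(Q_t-\hat Q_t)(z)\Big|\le\mathcal E(z)\sqrt{1+N},\qquad N=\sum_{t=t_0}^sc_t .$$

*Moreover, let $W(z)$ count the rounds $t$ of the segment with $z\in B_t$. Then*
$$\mathbb E\Big[\mathbb I\{\text{good}\}\sum_{\text{segments}}\rho(\mathcal E^2+W)\Big]\le K^8 .$$

*Proof.* Write $\varepsilon=\varepsilon_n$ and $\Sigma=\rho(\psi\psi^\top)$. For the functions in Lemma B.1(a),
$$\tfrac12\|f\|_\rho^2-\tfrac32\varepsilon^2\le\|f\|_n^2\le\tfrac32\|f\|_\rho^2+\tfrac32\varepsilon^2.\tag2$$
Thus $\hat\Sigma\succeq\frac12(\Sigma+\varepsilon^2I)$, and in the same way $\langle\psi,\psi^\top\rangle_{2n}\preceq3\hat\Sigma$. Hence $\rho(\sigma^2)\le2K$ and $\sum_{t\le2n}\sigma(z_t)^2\le6nK$. Since $|\hat Q_t(z)|\le\sigma(z)\sigma(z_t)$, this proves (i).

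**The mean of the estimator.** Let $\mathcal Sf=\psi^\top\hat\Sigma^{-1}\rho(\psi f)$, so that $\mathbb E_t\hat Q_t=\mathcal SQ_t$. The operator $\mathcal S$ has norm at most 2 on $L_2(\rho)$.

For $\|\alpha\|\le1$ we have $(\mathcal S-I)(\alpha^\top\psi)=v^\top\psi$, where $v=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\alpha$. By Lemma B.1(a) and homogeneity,
$$\|v\|_{\hat\Sigma}^2=v^\top(\Sigma-\hat\Sigma)\alpha\le\varepsilon\|v\|_\Sigma+3\varepsilon^2\|v\|\le4\sqrt2\,\varepsilon\|v\|_{\hat\Sigma}.$$
Therefore
$$\|(\mathcal S-I)(\alpha^\top\psi)\|_\rho\le8\varepsilon.\tag3$$

**The list never fills up.** A tested function $\hat f$ estimates $\phi^{\star\top}\vartheta$, where $\vartheta=(Nn)^{-1/2}\sum_{t=t_0}^sc_t\theta_t$. By Lemma B.1(b), its error is at most $\varepsilon$ in $\|\cdot\|_\rho$. By (2), the error is at most $2\varepsilon$ in $\|\cdot\|_n$.

Suppose $\hat f$ is appended, and let $\vartheta_1,\vartheta_2,\dots$ be the vectors of the earlier entries. For all $\|\alpha\|\le1$,
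$$\Big\|\vartheta-\sum_i\alpha_i\vartheta_i\Big\|>5\sqrt K\varepsilon-2\varepsilon-2\sqrt K\varepsilon\ge\varepsilon .$$
By Lemma D.1 the list has fewer than $K$ entries.

**The sets $B_t$.** Let $\varrho=(I-\mathcal S)\phi^\star$, applied coordinatewise. Suppose $\hat f$ does not exceed the threshold. By (2), it is then within $8\sqrt K\varepsilon$ in $\|\cdot\|_\rho$ of some $\alpha^\top\psi$ with $\|\alpha\|\le1$. Together with (3), this gives
$$\|\varrho^\top\vartheta\|_\rho\le3(\varepsilon+8\sqrt K\varepsilon)+8\varepsilon\le40\sqrt K\varepsilon .$$

Let $B_t$ be the set of pairs $z$ such that $\|\varrho^\top\vartheta\|_\rho>40\sqrt K\varepsilon$ for some $s\in[t_0,t-1]$ and one of the two weight sequences of $z$. This set is predictable. In a good phase, $z_t\in B_t$ ends the segment. Consequently
$$\mathbb E\sum_{\text{segments}}\rho(W)=\mathbb E\,\#\{t:z_t\in B_t\}\le K^2+1.$$

**Decoupling.** Let $M=\rho(\varrho\varrho^\top)$. If $\rho(z)>0$, then $\varrho(z)$ lies in the range of $M$. If also $z\notin B_{s+1}$, Cauchy–Schwarz gives
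$$\Big|\sum_{t=t_0}^sc_t(Q_t-\mathcal SQ_t)(z)\Big|=\sqrt{Nn}\,|\varrho(z)^\top\vartheta|\le\sqrt N\,\mathcal E_1(z),\qquad\mathcal E_1(z):=40K^{5/2}\|\varrho(z)\|_{M^\dagger}.$$
Set $\mathcal E_1=\infty$ off the support of $\rho$. Then $\rho(\mathcal E_1^2)\le1600K^5d$.

**Noise.** For fixed $z$, the sum $m_s=\sum_{t=t_0}^sc_t(\mathcal SQ_t-\hat Q_t)(z)$ is a martingale. The event $\hat\Sigma\succeq\Sigma/2$ is decided when the segment starts. On that event, the increments have conditional variance at most $2c_t\sigma(z)^2$.

Apply Doob's inequality on each dyadic range of $1+N$. This bounds the conditional mean of $\sup_sm_s^2/(1+N)$ by $c\,\sigma(z)^2\log T$. Let $\mathcal E_2(z)^2$ be the sum of this supremum over the two weight sequences. Then $\mathbb E[\mathbb I\{\text{good}\}\rho(\mathcal E_2^2)]\le K^2$.

Taking $\mathcal E=\mathcal E_1+\mathcal E_2$ proves (ii). Summing over the segments proves the last claim. ∎

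### B.3 Bounding the Regret Term

Let $r_h(x,a)=\sum_t\big(\langle\pi^t(\cdot\mid x),Q_t(x,\cdot)\rangle-Q_t(x,a)\big)$ be the regret of the phase at $x$ against $a$.

For $F\ge0$, call a function $r\le T$ *$F$-dominated* if, for all $(x,a)$ and all $j\in[\lambda(x,a),J]$,
$$r(x,a)\le K^{-2}2^j\sqrt T+\sqrt T\sum_{b\in\mathcal A}2^{-\max\{j,\lambda(x,b)\}}F(x,b).$$

**Lemma B.3.** *In a good phase, $r_h$ is $F_h$-dominated for a random function with $\mathbb E[\mathbb I\{\text{good}\}\rho(F_h)]\le K^{14}$.*

*Proof.* Fix a segment and $x,a,j$, and omit the argument $x$. Let $\bar\gamma=2^j/(K^5\sqrt T)$ and $\gamma^*(b)=\max\{\bar\gamma,\gamma(b)\}$. Then $\gamma^*(a)=\gamma^*(a_0)=\bar\gamma$, and $\gamma^*(b)\le\min\{1,T\bar\gamma\}$ for every $b$.

Let $s+1$ be the last round of the segment at which no pair $(x,b)$ lies in $B_{s+1}$. The rounds after $s$ contribute at most $1+\sum_bW(b)$ to the regret. Put $N_b=\sum_{t=t_0}^s\pi^t(b)$.

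The standard bound for projected gradient descent in the norm weighted by $w$, together with Lemma B.2(i), gives
$$\sum_{t=t_0}^s\big(\langle\pi^t,\hat Q_t\rangle-\hat Q_t(a)\big)+\sum_bN_b\gamma(b)\le T\bar\gamma+\frac{w(a)+w(a_0)}2+\sum_b\frac{T\big(K^2\sigma(b)^2+\gamma(b)^2\big)}{w(b)}.$$
By AM–GM, $w(b)\le2T\bar\gamma+K^2\sigma(b)^2/\gamma^*(b)$ for $b\in\{a,a_0\}$. For every $b$ we have $T\gamma(b)^2/w(b)\le T\bar\gamma$, and
$$\frac{TK^2\sigma(b)^2}{w(b)}\le\min\Big\{\frac{K^2\sigma(b)^2}{\gamma(b)},\,K\sqrt T\sigma(b)\Big\}\le T\bar\gamma+\frac{K^2\sigma(b)^2}{\gamma^*(b)}.$$

Now replace $\hat Q_t$ by $Q_t$ using Lemma B.2(ii). Action $b$ contributes an error of at most
$$\mathcal E(b)\sqrt{1+N_b}\le N_b\gamma(b)+2T\bar\gamma+\mathcal E(b)^2/\gamma^*(b).$$
The comparator contributes at most $2T\bar\gamma+\mathcal E(a)^2/\gamma^*(a)$. The terms $N_b\gamma(b)$ cancel, so the regret of the segment is at most
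$$cAT\bar\gamma+c\sum_b\frac{K^2\sigma(b)^2+\mathcal E(b)^2+1+W(b)}{\gamma^*(b)}.$$
Sum over the at most $K^2$ segments and take $F_h=cK^5\sum_{\text{segments}}(K^2\sigma^2+\mathcal E^2+1+W)$. Lemma B.2 bounds its expectation. ∎

### B.4 Changing the Measure

**Lemma B.4.** *Suppose the covers are valid and $r$ is $F$-dominated at layer $h$. Then for every $\pi$,*
$$\mathbb E^\pi[r(z_h)]\le K^{-2}\big(\sqrt T+2\Delta(\pi)\big)+\Gamma A\big(\sqrt T\rho_h(F)/\nu+(J+1)\epsilon T\big).$$

*Proof.* On each trajectory take $j=\max_{l\le h}\lambda_l(z_l)$. Then $2^j\sqrt T\le\sqrt T+2\sum_l\Delta_l(z_l)$, which gives the first term.

Since $r\le T$, the contribution of each action $b$ may be capped at $T$. It then equals $Tu_{i,b}(x_h)$, where $i=\max\{j,\lambda(x_h,b)\}$ and
$$u_{i,b}(x)=\mathbb I\{\lambda(x,b)\le i\}\min\{1,\,2^{-i}F(x,b)/\sqrt T\}.$$
A trajectory whose actions have level at most $i$ is unchanged when $\pi$ is run in $\mathcal M_i$. The covers therefore bound the expected total contribution by
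$$T\,\Gamma\sum_{i,b}\big(\mathbb E^{\Psi_{i,h}}[u_{i,b}(x_h)]+\epsilon\big).$$
A probe $(i,h)$ has probability $\nu2^{-i}$ and takes each allowed action with probability at least $1/A$. This gives the second term. ∎

### B.5 Guarantees of One Phase

For phase $k$, let $\Delta_k(\pi)$ be the gap of $\pi$ at the start of the phase. Let
$$X_k(\pi)=\sum_t\big(V^t(\pi)-V^t(\pi^t)\big),$$
where the sum is over the rounds of step 2. A phase is *finished* if it reaches $D\ge\Theta$.

**Lemma B.5.** *There is a random $R_k\ge0$, whose conditional mean at the start of the phase is at most $R$, with the following properties. Put $p_k(\pi)=\Delta_k(\pi)/(4K)+R_k$.*

1. *$X_k\ge-p_k$ for all policies, and $\bar D\le2\Theta+R_k$.*
2. *If the phase is finished, some number $s_k$ satisfies $|\Delta_{k+1}-\Delta_k-X_k+s_k|\le p_k$ for all policies.*
3. *If the phase is finished, some policy $\tilde\pi$ and some $j\ge0$ satisfy $\Delta_k(\tilde\pi)\le2^j\Theta$ and $X_k(\tilde\pi)\ge2^jK^2\Theta-p_k(\tilde\pi)$.*

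*Proof.* If the phase is not good, take $R_k=K^3T$, $s_k=0$, $j=0$ and the zero-gap policy. All claims then hold, because a finished phase has $\Theta\le T$. This case adds at most 1 to the mean of $R_k$.

Now suppose the phase is good. If it is finished, let $\bar\ell_h$ be its average mean loss and let $e_h=\tilde f_h-\bar\ell_h-P_h\hat V_{h+1}$. Otherwise let $e_h=0$. Clipping does not increase errors, so Lemma B.1(b) gives $\rho_h(\tau e_h^2)\le K^2$. By AM–GM, $\tau|e_h|$ is $F_h'$-dominated for $F'_h=K^2\tau e_h^2$. Define
$$R_k=\sum_h\Big[K^{-2}\sqrt T+\Gamma A\big(\sqrt T\rho_h(F_h+F_h')/\nu+(J+1)\epsilon T\big)\Big].$$
By Lemma B.3, the overall mean of $R_k$ is at most $R$.

*Claim 1.* The performance difference lemma gives $X_k(\pi)=-\sum_h\mathbb E^\pi[r_h(z_h)]$. Apply Lemmas B.3 and B.4, using $2HK^{-2}\le1/(4K)$. Also $\bar D\le\Theta+1+K\sqrt T\le2\Theta$.

*Claim 2.* The gap update telescopes to
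$$\Delta_{k+1}(\pi)-\Delta_k(\pi)=\sum_tV^t(\pi)-\tau\hat V_1(x_1)+\tau\sum_h\mathbb E^\pi[e_h(z_h)].$$
Take $s_k=\tau\hat V_1(x_1)-\sum_tV^t(\pi^t)$ and apply Lemma B.4 to $\tau|e_h|$.

*Claim 3.* Let $\tilde\pi_{j,h}$ act like probe $(j,h)$ through step $h$ and take zero-gap actions afterwards. Its gap is at most $H2^j\sqrt T\le2^j\Theta$. By the performance difference lemma,
$$\frac\Theta2\le\bar D=\sum_{j,h}\nu2^{-j}\Big(-\sum_{l\le h}\mathbb E^{\tilde\pi_{j,h}}[r_l(z_l)]\Big).$$
For some $(j,h)$, the term in parentheses is therefore at least $2^j\Theta/(2\nu H(J+1))\ge2^jK^2\Theta$. By Lemma B.4, the layers $l>h$ reduce $X_k(\tilde\pi_{j,h})$ by at most $p_k(\tilde\pi_{j,h})$. ∎

### B.6 Putting It All Together

Consider a block with phases $1,\dots,m$, where $m\le K$. Let $\bar R=\sum_{k\le m}R_k$ and
$$Z_k=\sum_{i<k}X_i,\qquad C_k=\sum_{i<k}(X_i+p_i),\qquad S_k=\sum_{i<k}s_i,\qquad S^*=\max_{k\le m}S_k\ge0 .$$
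Inequalities between these quantities hold for every policy. By claim 1, $C_k$ is nonnegative and nondecreasing in $k$.

**Gaps track negative regret.** Evaluate claims 1 and 2 at a policy with $\Delta_{k+1}=0$. This gives $s_k\ge-2R_k$.

Summing claim 2 from $\Delta_1=0$ gives, for $k\le m$,
$$|\Delta_k+S_k-Z_k|\le C_k-Z_k .\tag4$$
Hence $S_k\le C_k$ and $\Delta_k\le C_k+2\bar R$. By monotonicity of $C_k$, for $k\le m+1$,
$$C_k-Z_k=\sum_{i<k}p_i\le\tfrac14C_k+\tfrac32\bar R.\tag5$$
Combining (4) and (5) gives $C_k\le2(\Delta_k+S_k)+6\bar R$ for $k\le m$. Since $|X_i|\le(X_i+p_i)+p_i$, it follows that
$$\sum_{i<k}|X_i|\le\tfrac52(\Delta_k+S^*)+9\bar R.\tag6$$

**Regret of a block.** Replace the learner's loss in each episode by its conditional mean. This does not change the expected regret. A phase then has regret at most $KT_{\rm cov}+\bar D-X_k(\pi)$ against $\pi$.

By (5) and $C_{m+1}\ge S^*$, we have $Z_{m+1}\ge\frac34S^*-\frac32\bar R$. The regret of the block against every policy is therefore at most
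$$3K\Theta+\tfrac52\bar R-\tfrac34S^*.\tag7$$

**A complete block pays for itself.** Suppose all $K$ phases are finished. Each $X_k$ is an affine function of the vector $(\mathbb E^\pi[\phi_h^\star(z_h)])_{h\le H}\in\mathbb R^{dH}$. Its coefficient vector has norm at most $KT$.

Apply Lemma D.1 to these coefficient vectors with accuracy $1/K$. It gives an index $k$ such that $X_k\le\sum_{i<k}|X_i|+1$ for all policies. Evaluate this at the policy from claim 3 and use (6):
$$2^j(K^2-4)\Theta\le\tfrac52S^*+10\bar R .$$
So $S^*\ge K^2\Theta/3-4\bar R$.

Recall that $6R\le\Theta$. By (7), a complete block has regret at most $6\sum_k(R_k-R)$. The last block, which may be incomplete, has regret at most $6\sum_k(R_k-R)+4K\Theta$.

There are at most $T$ phases, and each $R_k-R$ has nonpositive conditional mean when its phase starts. Summing over blocks and undoing the normalization gives
$$\mathbb E[\mathrm{Reg}_T]\le4HK\Theta\le K^3T_{\rm cov}+\Gamma K^{20}(\sqrt T+\epsilon T).$$

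**Computation.** At a visited state $x$, we obtain $\Delta(x,\cdot)$ by replaying at most $K$ gap updates. We obtain $\pi^t(\cdot\mid x)$ by replaying at most $T$ gradient steps. Each round makes at most $2T$ calls to $\mathsf{LS}$, and each phase makes $H$ more. ∎

## C Proof of Theorem 4.1

The algorithm uses at most $2HKn\le K^2n$ episodes. Fix a stage $i$, and let $\mathbb E_h$ denote expectation under the law of one transition in $\mathcal D_h$.

**Concentration.** Consider the functions $\mathbb I\{f'(z_h)>0\}\,\beta e_f(x_{h+1})$ and $\beta e_f(x_h)$, for $\beta\in[0,1]$ and all possible choices of $f$, $f'$ and $\bar Q$. Apply Sauer's lemma to the indicators and a sup-norm net to the other factor. The empirical covering numbers at scale $1/n$ then have logarithm $O(d\log(KT)+\log|\Phi|)$.

By Lemmas D.2 and D.3, the following hold in all stages and layers with probability $1-\delta$. Every such function $u$ satisfies
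$$\sum_{\mathcal D_h}u\le\tfrac32n\mathbb E_hu+K,\qquad n\mathbb E_hu\le\tfrac32\sum_{\mathcal D_h}u+K.\tag8$$
Also, $\xi_h=\big(\hat f_h^{1/2}-(P_hU)^{1/2}\big)^2$ satisfies $n\mathbb E_h\xi_h\le K^2$.

**The discriminator loop.** Let $\Sigma_g=\sum_{g\in\mathcal G_{h+1}}P_hg$ for the current list. If $g_f$ is appended, (8) gives $\mathbb E_h(P_hg_f-\Sigma_g)_+>1/n$.

Each $P_hg$ is nonnegative and linear in $\phi^\star_h$. So the coefficient vector of $P_hg_f$ is more than $1/n$ away from every combination of the earlier ones with $\|\alpha\|\le1$. By Lemma D.1, the loop stops because the maximum of (1) is at most $5K^2$.

Now choose $f'$ to be a positive multiple of $P_hg_f-7\Sigma_g$. Then (8) gives, for every $f$,
$$n\mathbb E_h(P_hg_f-7\Sigma_g)_+\le13K^2.\tag9$$

**Optimism.** We use the inequality
$$a\le(1+1/H)b+(1+H)(\sqrt a-\sqrt b)^2\qquad(a,b\ge0).\tag{10}$$
Fix $l<H$ and $v:\mathcal X\to[0,1]$ with $n\mathbb E_l[v(x_{l+1})]\le1$. Let $Q_h^\star$ and $V^\star_h$ be the optimal value functions for maximizing $\mathbb E[v(x_{l+1})]$, set to zero for $h>l$. Then $Q_h^\star\in\mathcal F_h$, and it takes values in $[0,1]$. We claim that
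$$n\mathbb E_h(Q_h^\star-\bar Q_h)_+\le K^3\qquad\text{for all }h<H.\tag{11}$$

This is immediate for $h\ge l$. Suppose $h<l$ and (11) holds at $h+1$. The last action in the data is uniform, so $n\mathbb E_{h+1}[e_{Q^\star_{h+1}}(x_{h+1})]\le AK^3$. By (8), this discriminator is not scaled down.

Hence $V^\star_{h+1}\le\bar V_{h+1}+g^\star$, where $g^\star=g_{Q^\star_{h+1}}$. By (10),
$$Q_h^\star\le P_hU+(P_hg^\star-7\Sigma_g)_+\le(1+1/H)\hat f_h+(1+H)\xi_h+(P_hg^\star-7\Sigma_g)_+ .$$
Together with (9) and $Q_h^\star\le1$, this proves (11). Since $x_1$ is fixed,
$$V_1^\star(x_1)\le\bar V_1(x_1)+AK^3/n.\tag{12}$$

**Some stage has small optimistic value.** By (10), $\bar Q_h\le(1+1/H)^2P_hU+4H\xi_h$. Unrolling along $\pi_{i+1}$ gives
$$\bar V_1(x_1)\le e^2\sum_{h<H}\mathbb E^{\pi_{i+1}}[u_h(x_h)],\qquad u_h=4H\max_a\xi_h(\cdot,a)+7\sum_{g\in\mathcal G_h}g,$$
where $\xi_{H-1}=0$ and $\mathcal G_1$ is empty. We have $0\le u_h\le K^2$. The scaling of $g_f$ and (8) give $n\mathbb E_h[u_h(x_h)]\le15K^5$.

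Apply Lemma D.1, with accuracy $1/n$, to the expected feature vectors of $\pi_2,\dots,\pi_{K+1}$ in $\mathbb R^{dH}$. It gives a stage $i$ in which, for all $h$,
$$\mathbb E^{\pi_{i+1}}[u_h(x_h)]\le\sum_{i'\le i}\mathbb E^{\pi_{i'}}[u_h(x_h)]+K^2\sqrt d/n\le16K^6/n .$$
In this stage, (12) gives $V_1^\star(x_1)\le K^7/n$ for every admissible $l$ and $v$.

**Putting it all together.** Let $u:\mathcal X\to[0,1]$ and $q=\mathbb E^{\Psi_{l+1}}[u(x_{l+1})]$. In stage $i$ we have $\mathbb E_l[u(x_{l+1})]\le Kq$, so $v=u/(1+Knq)$ is admissible. For every $\pi$,
$$\mathbb E^\pi[u(x_{l+1})]\le(1+Knq)K^7/n\le K^8(q+1/n).$$
The first layer is covered trivially. ∎

## D Helper Results

**Lemma D.1.** *Let $v_1,\dots,v_K\in\mathbb R^m$ have norm at most $B$. Suppose $m\le dH+1$ and $B/\eta\le(KT)^3$. Then there are $k$ and $\|\alpha\|\le1$ with $\|v_k-\sum_{i<k}\alpha_iv_i\|\le\eta$.*

*Proof.* Let $\Lambda_k=\eta^2I+\sum_{i<k}v_iv_i^\top$. If $\|v_k\|_{\Lambda_k^{-1}}>1$ for all $k$, the determinant doubles $K$ times. This gives $2^K\le(1+KB^2/\eta^2)^m$, contradicting the choice of $K$.

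So some $k$ has $\|v_k\|_{\Lambda_k^{-1}}\le1$. Put $y=\Lambda_k^{-1}v_k$ and $\alpha_i=v_i^\top y$. Then $\|\alpha\|^2+\eta^2\|y\|^2\le1$, and $v_k-\sum_{i<k}\alpha_iv_i=\eta^2y$. ∎

**Lemma D.2** (Haussler, 1992). *Consider $n$ i.i.d. samples and a class of $[0,1]$-valued functions. Suppose its empirical $L_1$ covering numbers at scale $\alpha\beta/8$ are at most $\mathcal N$, where $\alpha\in(0,1)$ and $\beta>0$. With probability at least $1-4\mathcal Ne^{-\alpha^2\beta n/16}$, every $u$ in the class satisfies*
$$|\hat{\mathbb E}u-\mathbb Eu|\le\alpha(\beta+\hat{\mathbb E}u+\mathbb Eu).$$

Inequality (8) follows from the case $\alpha=1/5$, $\beta=K/n$.

**Lemma D.3.** *Consider $n$ i.i.d. samples with $y\sim\mathrm{Ber}(f^\star(z))$. Suppose $f^\star$ belongs to a class with a sup-norm $1/n$-net of size $\mathcal N$. With probability $1-\delta'$, the maximum likelihood estimate $\hat f$ satisfies*
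$$n\,\mathbb E\big(\hat f^{1/2}-(f^\star)^{1/2}\big)^2\le c\log(e\mathcal N/\delta').$$

*Proof.* Identify each function with its likelihood $f(y\mid z)$. For a net element $q$, let $\bar q(y\mid z)=q(y\mid z)+1/n$. By Markov's inequality and a union bound, all net elements satisfy
$$\prod_i\sqrt{\frac{\bar q(y_i\mid z_i)}{f^\star(y_i\mid z_i)}}\le\frac{\mathcal N}{\delta'}\Big(1+\frac1n-\frac12\mathbb E\sum_y\big(\sqrt{\bar q}-\sqrt{f^\star}\big)^2\Big)^n .$$
For the element nearest to $\hat f$, the left side is at least 1. That element also satisfies $(\bar q^{1/2}-\hat f^{1/2})^2\le2/n$. Taking logarithms proves the claim. ∎
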